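# Generation from Noisy Examples Without Estimating the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Raman and Raman (2025) proved that a hypothesis class is uniformly noise-dependent generatable exactly when its Noisy Closure dimension $\mathrm{NC}_n$ is finite at every noise level $n$. Their generator uses these dimensions to maintain a guess of the noise level, which must then be shown to overtake the true level. We give a simpler proof in which nothing is guessed. On any sample, the sets of safe outputs for the different noise levels form a finite chain, so one output serves every level that can be served at all. This gives the full theorem, with the optimal sample complexity at all levels simultaneously. We also give a two-paragraph proof of the refinement by Li and Zhang (2026) that only $\mathrm{NC}_1$ needs to be finite. That proof yields the sharp bound $\mathrm{NC}_n\le n\cdot\mathrm{NC}_1$.

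## 1 Introduction

A generative model is shown examples of a concept and asked to produce further ones. Kleinberg and Mullainathan (2024) formalized this task as a game. An adversary reveals elements of a secret language from a known family, and the generator must eventually name unseen elements of that language. Li, Raman and Tewari (2025) recast the game in terms of binary hypothesis classes. They showed that a bounded number of distinct examples suffices exactly when the Closure dimension of the class is finite.

Raman and Raman (2025) let the adversary add up to $n$ negative examples, without telling the generator $n$. They call a class *uniformly noise-dependent generatable* if one generator is always correct after a number of distinct examples that depends only on $n$. Their main result, Theorem 3.3 of their paper, characterizes these classes. We make two contributions.

**(1)** We reprove that theorem, including its quantitative form, with a generator whose definition involves neither the dimensions nor an estimate of the noise.

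> **Theorem (Informal).** A class $\mathcal H$ is uniformly noise-dependent generatable exactly when all the dimensions $\mathrm{NC}_n(\mathcal H)$ are finite. One generator needs only $\mathrm{NC}_n(\mathcal H)+1$ distinct examples at each level $n$, and no generator does better at any level.

**(2)** By a separate argument, we recover the sharper characterization of Li and Zhang (2026), with the optimal dependence on $n$.

> **Theorem (Informal).** Every class satisfies $\mathrm{NC}_n(\mathcal H)\le n\cdot \mathrm{NC}_1(\mathcal H)$. Hence the single condition $\mathrm{NC}_1(\mathcal H)<\infty$ characterizes uniform noise-dependent generatability.

The simplification in (1) lies in the sufficiency direction. After $t$ rounds with $d_t$ distinct examples, the original generator finds the largest $n_t\le t$ with $\mathrm{NC}_{n_t}(\mathcal H)<d_t$ and plays from the closure at level $n_t$. The analysis shows that $n_t$ passes the true level after a uniformly bounded number of examples. It then shows that the closure at this moving level is infinite and lies inside the target. We replace the estimate and its analysis by the fact that a finite chain of nonempty sets has a common point. For necessity we keep the known idea of presenting a finite closure in full, and only shorten the argument.

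### 1.1 Related Work

**Generation with Noise.** The closest later work is that of Li and Zhang (2026). Their Lemma 3.1 is a concise proof of the characterization for one noise level that is *known* to the generator. For an unknown level they invoke the theorem of Raman and Raman. Their fixed-level generator outputs any unseen point of the closure, and our observation is that this choice can be made once for all levels. They reduce to $n=1$ by a block-partition argument giving $\mathrm{NC}_{n-1}\ge\lfloor\sqrt{\mathrm{NC}_n}\rfloor$ for $n\geq 2$. Iterating this inequality gives a bound doubly exponential in $n$. For generation in the limit, in contrast, the noise levels form a strict hierarchy (Bai, Panigrahi and Zhang, 2025).

**Nested Intersections.** Generators for countable classes often order the languages and intersect as many as possible while keeping the intersection infinite (Charikar and Pabbaraju, 2025; Mehrotra et al., 2025). In classification, Balcan et al. (2022) certify a test point with the largest corruption level at which all plausible hypotheses agree on it. They prove this optimal for all levels at once. Our generator can be viewed as selecting an unseen positive point with the best such certificate.

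**Helly-type Counting.** For finite classes, bounds linear in $n$ come from counting the examples that each hypothesis misses (Raman and Raman, 2025, Corollary 3.4; Butoi and Cotterell, 2026). In work on private generation, Wang and Ye (2026) carry out this count for classes with a bounded finite-intersection Helly number. Their lower bound also extracts disjoint infinite regions from a minimal family with finite intersection. Section 3.2 uses both devices. It adds a grouping of hypotheses that removes the need for a Helly assumption and leads to an exact formula.

## 2 Preliminaries

Write $\mathbb N=\{1,2,\dots\}$, and let $\mathcal X$ be a countably infinite example space. We identify a binary hypothesis with its set of positive examples. A class $\mathcal H$ is thus a family of subsets of $\mathcal X$, possibly uncountable. The following assumption is in force throughout.

**Assumption 2.1** (Uniformly Unbounded Support; Li, Raman and Tewari, 2025). Every $h\in\mathcal H$ is infinite.

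For a finite set $S\subseteq\mathcal X$ and $n\in\mathbb N$, the plausible hypotheses and the *closure* at level $n$ are

$$
\mathcal H(S;n)=\{h\in\mathcal H:\ |S\setminus h|\le n\},
\qquad
\langle S\rangle_n=\bigcap_{h\in\mathcal H(S;n)}h .
$$

An empty intersection equals $\mathcal X$, and an empty supremum equals $0$.

**Definition 2.2** (Noisy Closure dimension; Raman and Raman, 2025).

$$
\mathrm{NC}_n(\mathcal H)=\sup\{\,|S| : S\text{ and }\langle S\rangle_n\text{ are both finite}\,\}.
$$

**Remark 2.3.** When $\mathcal H(S;n)$ is empty, the original definition gives the closure a special value $\bot$ and excludes $S$. Definition 2.2 excludes the same sets, because $\mathcal X$ is infinite.

### 2.1 Generatability

A *generator* is a map $\mathcal G$ from finite sequences of examples to $\mathcal X$. A stream $x_1,x_2,\dots$ is *$n$-noisy for $h$* if $x_t\notin h$ for at most $n$ indices $t$. Repetitions are allowed, and we write $S_t=\{x_1,\dots,x_t\}$.

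**Definition 2.4** (Uniform Noise-dependent Generatability; Raman and Raman, 2025). Let $n,d\in\mathbb N$. A generator $\mathcal G$ *succeeds at level $n$ after $d$ examples* if, for every $h\in\mathcal H$ and every stream that is $n$-noisy for $h$,

$$
\mathcal G(x_1,\dots,x_t)\in h\setminus S_t\qquad\text{whenever } |S_t|\ge d .
$$

The class $\mathcal H$ is *uniformly noise-dependent generatable* if a single generator succeeds at every level $n$ after some number $d(n)$ of examples.

The original wording asks for correctness from a round with exactly $d$ distinct examples onward. This is the same requirement, since $|S_t|$ grows by at most one per round.

## 3 Characterizations of Noisy Generation

### 3.1 Uniform Noise-dependent Generatability

**Theorem 3.1** (Characterization of Raman and Raman). *The class $\mathcal H$ is uniformly noise-dependent generatable if and only if $\mathrm{NC}_n(\mathcal H)$ is finite for each $n\in\mathbb N$. More precisely:*

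*(a) If some generator succeeds at level $n$ after $d$ examples, then $\mathrm{NC}_n(\mathcal H)<d$.*

*(b) There is one generator $\mathcal G^\star$ that, for every $n$ with $\mathrm{NC}_n(\mathcal H)<\infty$, succeeds at level $n$ after $\mathrm{NC}_n(\mathcal H)+1$ examples.*

*Proof (of necessity, part (a)).* Suppose instead that some finite $S$ with $|S|\ge d$ has a finite closure $C=\langle S\rangle_n$. Then $\mathcal H(S;n)$ is nonempty. List $S\cup C$ without repetition, and let $y$ be the generator's output on this list. Every $h\in\mathcal H(S;n)$ contains $C$, so the list begins a stream that is $n$-noisy for $h$. Hence $y\in h\setminus(S\cup C)$ for every such $h$. This gives both $y\in C$ and $y\notin C$, a contradiction. $\square$

*Proof (of sufficiency, part (b)).* For each finite $S$, the chain

$$
\langle S\rangle_1\setminus S\ \supseteq\ \langle S\rangle_2\setminus S\ \supseteq\ \cdots
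$$

has only finitely many distinct members, because $\mathcal H(S;n)=\mathcal H$ once $n\ge|S|$. So some point of $\mathcal X$ lies in all of its nonempty members. Let $\mathcal G^\star$ output such a point whenever the set of examples seen is $S$.

Now take a stream that is $n$-noisy for $h\in\mathcal H$, and a round with $|S_t|>\mathrm{NC}_n(\mathcal H)$. The closure $\langle S_t\rangle_n$ is infinite, so $\langle S_t\rangle_n\setminus S_t$ is nonempty and therefore contains the output. Since $h\in\mathcal H(S_t;n)$, the output lies in $h\setminus S_t$. $\square$

This completes the proof of the main theorem.

**Remark 3.2.** One explicit choice for $\mathcal G^\star$ is the unseen point that is hardest to rule out:

$$
\mathcal G^\star(x_1,\dots,x_t)\in\operatorname*{arg\,max}_{x\notin S_t}\ \min_{h\in\mathcal H:\ x\notin h}|S_t\setminus h| ,
$$

where $\min\emptyset=\infty$. Indeed, the inner minimum takes finitely many values, and it exceeds $n$ exactly when $x\in\langle S_t\rangle_n$.

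### 3.2 Reduction to a Single Noisy Example

To obtain the refinement of Li and Zhang, we express all the dimensions through objects that do not depend on $n$.

**Definition 3.3** (Minimal system). A list $\mathcal F_1,\dots,\mathcal F_m$ of subclasses of $\mathcal H$ is a *minimal system* if the intersection $C$ of all their hypotheses is finite, but becomes infinite when any one $\mathcal F_i$ is dropped from the list. We call $C$ the *core* and $m$ the *length*.

**Theorem 3.4** (Formula for the Noisy Closure dimension). *For every $n\in\mathbb N$,*

$$
\mathrm{NC}_n(\mathcal H)=\sup\{\,|C|+nm:\ \text{some minimal system has core } C\text{ and length } m\,\}.
$$

*Proof.* Let $S$ and $\langle S\rangle_n$ be finite. Sort the hypotheses $h\in\mathcal H(S;n)$ into finitely many groups according to the set $S\setminus h$. Discard groups one at a time for as long as the intersection of the remaining hypotheses can be kept finite. What remains is a minimal system, say with core $C$ and length $m$. Each point of $S\setminus C$ is missed by one of the $m$ groups, and each group misses at most $n$ points of $S$. Thus $|S|\le |C|+nm$.

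Conversely, let $\mathcal F_1,\dots,\mathcal F_m$ be a minimal system with core $C$. For each $i$, minimality provides a set $A_i$ of $n$ points outside $C$ that lie in every hypothesis of every $\mathcal F_j$ with $j\ne i$. These sets are disjoint, since a point in two of them would lie in $C$. So $S=C\cup A_1\cup\dots\cup A_m$ has $|C|+nm$ elements. Every $h\in\mathcal F_i$ satisfies $S\setminus h\subseteq A_i$ and hence belongs to $\mathcal H(S;n)$. Therefore $\langle S\rangle_n\subseteq C$ is finite, and $\mathrm{NC}_n(\mathcal H)\ge|C|+nm$. $\square$

**Corollary 3.5** (Characterization of Li and Zhang, with a linear bound). *For every $n\in\mathbb N$,*

$$
\mathrm{NC}_1(\mathcal H)\le \mathrm{NC}_n(\mathcal H)\le n\cdot\mathrm{NC}_1(\mathcal H).
$$

*In particular, $\mathcal H$ is uniformly noise-dependent generatable if and only if $\mathrm{NC}_1(\mathcal H)<\infty$. In that case $\mathcal G^\star$ succeeds at every level $n$ after $n\cdot\mathrm{NC}_1(\mathcal H)+1$ examples.*

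*Proof.* Take suprema over minimal systems in $|C|+m\le|C|+nm\le n(|C|+m)$, and apply Theorems 3.4 and 3.1. $\square$

The factor $n$ cannot be improved. Partition $\mathcal X$ into $m\ge2$ infinite blocks, and let $\mathcal H$ consist of the complements of the blocks. The only subclass with finite intersection is $\mathcal H$ itself. So $\langle S\rangle_n$ is finite exactly when $S$ has at most $n$ points in each block, which gives $\mathrm{NC}_n(\mathcal H)=nm$.

## 4 Discussion and Open Questions

A uniform generator loses nothing by not knowing the noise level, because on each sample the requirements of the different levels are nested. We close with two questions that our arguments do not address.

**Effective Generation.** Like the original generator, $\mathcal G^\star$ is information-theoretic. It needs no dimension values, but it must determine which closures contain an unseen point. For which natural classes can the optimization in Remark 3.2 be solved efficiently?

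**Possible Sample Complexities.** If $\mathrm{NC}_1(\mathcal H)$ is finite, only finitely many pairs $(|C|,m)$ occur in Theorem 3.4. The optimal sample complexity is then a maximum of finitely many affine functions of $n$, so it is convex and eventually affine. Which such functions arise from a hypothesis class?
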